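# COMPUTING THE VOLUME OF A CONVEX BODY WITHOUT SAMPLING FROM IT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Dyer and Frieze that, after rounding, the volume of a convex body in $\mathbf R^n$ can be approximated to relative error $\epsilon$, with probability $1-\xi$, using $O(n^8\epsilon^{-2}\log(n/\epsilon)\log(1/\xi))$ membership tests. One slowly cooled random walk yields an unbiased estimate of the volume with bounded relative variance, so it is enough to average independent walks. The proof also removes the factor $\log(n/\epsilon)$.

## 1 Introduction

An old way to measure a figure is to lay a grid over it and count the points that fall inside. If the grid is shifted at random, the count is exactly right on average. In $n$ dimensions there are too many points to count, and Elekes [9] and Bárány and Füredi [3] showed that no efficient deterministic method based on membership tests gets close to the volume. Dyer, Frieze and Kannan [7] discovered that a randomized method does. Dyer and Frieze [6] brought its cost down to $O(n^8\epsilon^{-2}\log(n/\epsilon)\log(1/\xi))$ membership tests, and this is the theorem we prove here.

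The usual proofs build a generator of nearly random points, use it to estimate a sequence of ratios, and then control the bias and dependence of the estimates. We build no generator. We run one walk on a randomly shifted grid, pushing it a little harder towards the body at each step, and record its average distance from the body. The estimate is an exponential of this average. Its mean is known exactly, and the bound on its second moment is a telescoping product.

Section 2 describes the model and the rounding of the body. Section 3 reviews earlier work, gives the algorithm and analyses it. Apart from elementary inequalities, the only result used without proof is that a linear function can be approximately maximized over a convex body. It is needed only for rounding, as it is in [6].

## 2 Oracles and rounding

We use the model of Grötschel, Lovász and Schrijver [11]. Let $B(x,r)$ be the Euclidean ball with centre $x$ and radius $r$. A convex body $K\subseteq\mathbf R^n$, $n\ge2$, comes with rational $a,r,R$ such that
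$$B(a,r)\subseteq K\subseteq B(a,R).$$
Its size $\langle K\rangle$ is $n$ plus the number of bits in $a,r,R$. A *membership test* is a call to a weak membership oracle. Given a rational point $x$ and a rational tolerance $\eta>0$, the oracle asserts either that $B(x,\eta)$ meets $K$ or that it meets the complement of $K$.

We quote the following from [11, Section 4.3].

> Given $c\in\mathbf Q^n$ and rational $0<\eta<r$, a deterministic algorithm finds a rational point $y$ within distance $\eta$ of $K$ such that $c\cdot x\le c\cdot y+\eta$ whenever $B(x,\eta)\subseteq K$. Its time is polynomial in $\langle K\rangle$ and the bit lengths of $c$ and $\eta$.

The rounding below is that of Applegate and Kannan [2], after Lenstra [20], with different constants.

**Lemma 1** *In deterministic polynomial time we can find a rational affine change of coordinates after which*
$$[-2n,2n]^n\subseteq K\subseteq Q,\tag{1}$$
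*where $Q$ is an axis-parallel cube with integer vertices and side $N=32n^2$.*

**Proof** Translate so that $a=0$. We first show how, given $c\ne0$, to find $p\in K$ with $c\cdot p\ge m/2$, where $m=\max_{x\in K}c\cdot x$. Scale $c$ so that $\|c\|_\infty=1$. Then $m\ge r\|c\|_2\ge r$. Apply the quoted result with $\eta=r/8$. Since $B(x,\eta)\subseteq K$ for all $x\in\frac78K$, we get $c\cdot y\ge\frac68m$. Rounding the coordinates of $y$ to multiples of $r/(8n)$ gives $y'\in\frac54K$ with $c\cdot y'\ge\frac58m$. Take $p=\frac45y'$. Its bit length is polynomial in $\langle K\rangle$, whatever $c$ is.

Now keep a basis $p_1,\dots,p_n$ of points of $K$, initially $r$ times the standard basis. Let $x_1,\dots,x_n$ be the coordinates in the current basis. Apply the procedure above to each of the functions $\pm x_i$. If it returns a point with $|x_i|\ge2$, replace $p_i$ by that point and repeat. Each replacement at least doubles $|\det(p_1,\dots,p_n)|$, which stays between $r^n$ and $R^n$. So there are at most $n\log_2(R/r)$ replacements.

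In the final coordinates $K\subseteq[-4,4]^n$. Also $K$ contains the origin and the basis vectors, and hence $[0,1/n]^n$. Replacing each $x_i$ by $4n^2x_i-2n$ gives (1). □

The change of coordinates multiplies volumes by a known determinant. A test on the new body is one test on the old body, with a rescaled tolerance. We assume (1) from now on, and write $V=\mathrm{vol}_n(K)$.

## 3 Approximating the volume

The algorithm of [7] was improved by Lovász and Simonovits [21], who proved the required isoperimetric inequality by repeated bisection. Applegate and Kannan [2] dealt with the corners of the body by letting the walk leave it at a price. Dyer and Frieze [6] combined these ideas with a better statistical analysis. Much faster algorithms followed [17, 22, 5, 16].

The most accessible treatments we know are Jerrum's [15, Chapter 6], based on the ball walk and a bisection argument, and the streamlined analysis of Kook and Vempala [18], based on the proximal sampler and known functional inequalities. Like [6], they prove that a sampler converges, supply it with a good starting distribution in each phase, and carry its errors through a product of estimated ratios. These three steps are absent here. So is the bisection, since the crude isoperimetric inequality we need follows directly from the Prékopa–Leindler inequality, as in Bobkov [4].

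We keep the grid and the penalty function of [2, 6]. Our estimator is the *annealed importance sampling* of Jarzynski [14] and Neal [25]. It has recently been analysed by Guo, Tao and Chen [13], Agarwal et al. [1], and Patel, Campbell and Bouchard-Côté [26], under hypotheses such as smoothness, uniform mixing or drift conditions. Narayanan and Rakhlin [24] showed that very few steps per change can suffice to track a slowly changing log-concave distribution. What we add is the second moment bound of Theorem 3, and the observation that it gives the whole volume theorem.

Some of the bounds are collected below. They count membership tests, except that the first counts convex programs. The notation $\tilde O$ hides logarithmic factors.

| Source | Bound |
|---|---|
| Dyer, Frieze and Kannan [7] | $\tilde O(n^{23}\epsilon^{-2})$ |
| Lovász and Simonovits [21] | $\tilde O(n^{16}\epsilon^{-4})$ |
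| Applegate and Kannan [2] | $\tilde O(n^{10}\epsilon^{-2})$ |
| Dyer and Frieze [6] | $O(n^8\epsilon^{-2}\log(n/\epsilon)\log(1/\xi))$ |
| Cousins and Vempala [5] with Jia et al. [16] | $\tilde O(n^{3.5}+n^3\epsilon^{-2})$ |
| This paper | $O(n^8\epsilon^{-2}\log(1/\xi))$ |

**Theorem 1** *There is a randomized algorithm which, given $K$ as in Section 2, $0<\epsilon\le1$ and $0<\xi\le\frac12$, returns a number $\hat V$ such that*
$$\Pr\big((1+\epsilon)^{-1}\le \mathrm{vol}_n(K)/\hat V\le1+\epsilon\big)\ge1-\xi .$$
*Its running time is polynomial in $\langle K\rangle$, $1/\epsilon$ and $\log(1/\xi)$. After rounding, it makes $O(n^8\epsilon^{-2}\log(1/\xi))$ membership tests.*

As in [6], the count of tests leaves out the rounding, which is done once and does not depend on $\epsilon$ or $\xi$.

We describe the algorithm first, and then prove the facts on which it rests. Until Section 3.6 we suppose that membership tests and real arithmetic are exact.

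### 3.1 The algorithm

Measure the distance of a point from $K$ by the integer
$$H(x)=\min\{j\in\mathbf Z:\ j\ge0,\ x\in(1+\tfrac j{2n})K\}.$$
Thus $H(x)=0$ exactly when $x\in K$. Put
$$\Phi=\frac1{2^{12}nN},\qquad\gamma=\frac{\Phi^2}2,\qquad T=\frac{4N}\gamma=O(n^8).$$
Divide $Q$ into $N^n$ closed unit cubes $z+[0,1]^n$, which we call *cells*. One *run* of the algorithm is as follows.

1. Choose $u$ uniformly from $[0,1)^n$. Let $\Omega$ consist of the points $z+u$, one for each cell. Choose $X_0$ uniformly from $\Omega$.

2. For $t=0,\dots,T-1$, obtain $X_{t+1}$ from $x=X_t$ by one Metropolis step. With probability $\frac12$ stay at $x$. Otherwise pick one of the $2n$ points $y$ obtained by changing a coordinate of $x$ by $\pm1$, all equally likely. If $y\in\Omega$, move there with probability $\min\{1,e^{-(t/T)(H(y)-H(x))}\}$. In all other cases stay at $x$.

3. Let
$$W=N^n\exp\Big(-\frac1T\sum_{t=1}^TH(X_t)\Big).$$
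Return $Y=W$ if $H(X_T)=0$, and $Y=0$ otherwise.

We show in Section 3.2 that $0\le H\le N$ on $Q$, and that $H$ differs by at most 1 at neighbouring points of $\Omega$. So $N$ tests determine $H(X_0)$, and two tests determine $H(y)$ from $H(x)$. A run therefore costs $O(n^8)$ tests. In Section 3.5 we prove
$$\mathbf E\,Y=V,\qquad \mathbf E\,Y^2\le180\,V^2.\tag{2}$$

Let $\bar Y$ be the mean of $k=\lceil2^{15}\epsilon^{-2}\rceil$ independent runs. By (2) and Chebyshev's inequality,
$$\Pr\big(|\bar Y-V|>\tfrac14\epsilon V\big)\le\frac{16\cdot180}{k\epsilon^2}<\frac18 .$$
In Section 3.6 we show that, with the weak oracle and finite arithmetic, we can compute $\bar Y$ to relative error $\epsilon/4$ except with probability at most $\frac18$. Now $(1+\epsilon/4)^2\le1+\epsilon$ and $(1-\epsilon/4)^2\ge(1+\epsilon)^{-1}$. So the computed value is within a factor $1+\epsilon$ of $V$ with probability at least $\frac34$.

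Let $\hat V$ be the median of $\ell$ independent such values, where $\ell$ is the least odd integer exceeding $8\ln(1/\xi)$. By Hoeffding's inequality it fails with probability at most $e^{-\ell/8}\le\xi$. There are $k\ell=O(\epsilon^{-2}\log(1/\xi))$ runs in all. This proves Theorem 1, subject to the assertions deferred above.

### 3.2 The penalty function

Let $g(x)=\inf\{\lambda>0:x\in\lambda K\}$ be the gauge of $K$, and put
$$U(x)=2n\max\{g(x)-1,0\}.$$
Then $U$ is convex and $H=\lceil U\rceil$. The gauge is subadditive, and $g(x)\le\|x\|_\infty/(2n)$ by (1). Hence
$$|U(x)-U(y)|\le2n\,|g(x)-g(y)|\le\|x-y\|_\infty.\tag{3}$$
Since $0\in Q$ and $U(0)=0$, this gives the two properties of $H$ used in Section 3.1. It also gives $U(y)-1\le H(x)\le U(y)+2$ when $x$ and $y$ lie in one cell. For such points, and $0\le\beta\le1$,
$$e^{-2}\,e^{-\beta U(y)}\le e^{-\beta H(x)}\le e\cdot e^{-\beta U(y)}.\tag{4}$$

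**Lemma 2** *For every shift $u$, we have $\sum_{x\in\Omega}e^{-H(x)}\le2eV$.*

**Proof** For $s\ge0$ the set $\{U\le s\}$ is $(1+\frac s{2n})K$, whose volume is at most $e^{s/2}V$. So by (4) the sum is at most
$$e\int_{\mathbf R^n} e^{-U}=e\int_0^\infty e^{-s}\,\mathrm{vol}_n\{U\le s\}\,ds\le2eV.\qquad\square$$

Each point of $\Omega$ is uniformly distributed in its cell. So, for every measurable set $D$,
$$\mathbf E\,|\Omega\cap D|=\mathrm{vol}_n(Q\cap D).\tag{5}$$

### 3.3 An isoperimetric inequality

We start from a classical inequality [19, 27], and include its standard proof.

**Lemma 3 (Prékopa–Leindler)** *Let $0<s<1$. Let $G_0,G_1,G$ be bounded non-negative Borel functions of compact support on $\mathbf R^n$, with*
$$G((1-s)x+sy)\ge G_0(x)^{1-s}G_1(y)^s\quad\text{for all }x,y.$$
*Then $\int G\ge(\int G_0)^{1-s}(\int G_1)^s$.*

**Proof** Let $n=1$, and write $|\cdot|$ for length. If $I,J$ are non-empty compact sets, then $I+J$ contains $I+\min J$ and $\max I+J$, which share only one point. So $|I+J|\ge|I|+|J|$.

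We may assume that neither $G_0$ nor $G_1$ vanishes identically, and scale so that both have supremum 1. For $0<\lambda<1$, the set $\{G>\lambda\}$ contains the sum of the non-empty sets $(1-s)\{G_0>\lambda\}$ and $s\{G_1>\lambda\}$. Approximating these from inside by compact sets gives
$$|\{G>\lambda\}|\ge(1-s)|\{G_0>\lambda\}|+s|\{G_1>\lambda\}|.$$
Integrating over $\lambda$, we get $\int G\ge(1-s)\int G_0+s\int G_1\ge(\int G_0)^{1-s}(\int G_1)^s$.

For $n>1$, integrate out the last coordinate. By the case $n=1$, the three resulting functions on $\mathbf R^{n-1}$ satisfy the hypothesis, and induction finishes the proof. □

**Theorem 2** *Let $F$ be positive and continuous on $Q$, with $\ln F$ concave, and put $\mu(A)=\int_AF$. Let $A$ be a union of cells, and let $\sigma$ be the union of the facets which separate a cell in $A$ from a cell not in $A$. Then*
$$\mu(A)\,\mu(Q\setminus A)\le N\mu(Q)\int_\sigma F.$$

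**Proof** Assume $A\ne\emptyset$, and scale $F$ so that $\mu(Q)=1$. Let $A_s=(1-s)A+sQ$, a compact subset of $Q$. Apply Lemma 3 to $F$ restricted to $A$, $Q$ and $A_s$. This gives
$$\mu(A_s)\ge\mu(A)^{1-s}.$$

Every point of $A_s$ is within $\ell_\infty$ distance $sN$ of $A$. So, for small $s$, a point of $A_s\setminus A$ either lies in a slab of thickness $sN$ on the outer side of a facet of $\sigma$, or is within $sN$ of two non-parallel facets of its cell. Points of the second kind have total volume $O(s^2)$. Therefore
$$\mu(A_s)\le\mu(A)+sN\int_\sigma F+o(s).$$
Comparing the two bounds as $s\to0$, we obtain
$$N\int_\sigma F\ge\mu(A)\ln\frac1{\mu(A)}\ge\mu(A)(1-\mu(A)).\qquad\square$$

**Remark 1** This way of obtaining isoperimetry is the one developed in [4]. The inequalities of [6, Section 4.3] are more general and have the best constant. Theorem 1 does not need them, and we do not reprove them.

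### 3.4 Conductance and variance

Let $\pi$ be a distribution on a finite set. We write $\pi(f)$ and $\mathrm{Var}_\pi f$ for the mean and variance of a function $f$. A transition matrix $P$ acts by $(Pf)(x)=\sum_yP(x,y)f(y)$. It is *reversible* for $\pi$ if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$, and then $\pi(Pf)=\pi(f)$. We need the conductance bound of Sinclair and Jerrum [29] for a single step, in the form given by Mihail [23].

**Lemma 4 (Sinclair–Jerrum, Mihail)** *Let $P$ be reversible for $\pi$, with $P(x,x)\ge\frac12$ for all $x$. Suppose that every set $S$ of states satisfies*
$$\sum_{x\in S,\,y\notin S}\pi(x)P(x,y)\ge\Phi\min\{\pi(S),1-\pi(S)\}.\tag{6}$$
*Then $\mathrm{Var}_\pi(Pf)\le(1-\Phi^2)\mathrm{Var}_\pi f$ for all $f$.*

**Proof** Choose $X$ from $\pi$, and obtain $X'$ from $X$ by one step of the chain $2P-I$. The pair $(X,X')$ has a symmetric distribution. By (6), exactly one of $X,X'$ lies in $S$ with probability at least $4\Phi\min\{\pi(S),1-\pi(S)\}$.

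Assume $\pi(f)=0$, and put $\Delta=\mathbf E(f(X)-f(X'))^2$. Since $(Pf)(X)$ is the conditional mean of $\frac12(f(X)+f(X'))$ given $X$,
$$\mathrm{Var}_\pi(Pf)\le\tfrac14\mathbf E(f(X)+f(X'))^2=\mathrm{Var}_\pi f-\tfrac14\Delta .$$
Let $h$ be $f$ minus a median of $f$, and let $\psi=h|h|$. Then 0 is a median of $\psi$. Taking $S=\{\psi>s\}$ and integrating over all real $s$ gives
$$\mathbf E|\psi(X)-\psi(X')|\ge4\Phi\,\pi(|\psi|)=4\Phi\,\pi(h^2).$$
On the other hand,
$$|\psi(X)-\psi(X')|\le|f(X)-f(X')|\,\big(|h(X)|+|h(X')|\big),$$
whose mean is at most $2\sqrt{\Delta\,\pi(h^2)}$ by Cauchy–Schwarz. Hence $\frac14\Delta\ge\Phi^2\pi(h^2)\ge\Phi^2\mathrm{Var}_\pi f$. □

We apply this to step $t$ of the walk, with the shift $u$ fixed. Let $P_t$ be its transition matrix. Put $w=e^{-tH/T}$ and $\pi_t=w/w(\Omega)$, where $w(S)=\sum_{x\in S}w(x)$. For neighbours $x,y\in\Omega$,
$$\pi_t(x)P_t(x,y)=\frac{\min\{w(x),w(y)\}}{4n\,w(\Omega)},$$
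so $P_t$ is reversible for $\pi_t$.

Given $S\subseteq\Omega$, apply Theorem 2 to the union $A$ of its cells, with $F=e^{-tU/T}$. By (4),
$$\begin{aligned}
w(S)\,w(\Omega\setminus S)&\le e^2\mu(A)\,\mu(Q\setminus A)\le e^2N\mu(Q)\int_\sigma F\\
&\le e^6N\,w(\Omega)\sum\min\{w(x),w(y)\},
\end{aligned}$$
where the sum is over neighbours $x\in S$, $y\in\Omega\setminus S$. So the left side of (6) is at least $\pi_t(S)(1-\pi_t(S))/(4e^6nN)$. Since $8e^6<2^{12}$, condition (6) holds with the $\Phi$ of Section 3.1. Thus, for all $f$,
$$\mathrm{Var}_{\pi_t}(P_tf)\le(1-2\gamma)\,\mathrm{Var}_{\pi_t}f\qquad(0\le t<T).\tag{7}$$

### 3.5 The weight of the walk

It remains to prove (2). The next lemma says that the contraction in one step absorbs a small change of distribution.

**Lemma 5** *Let $0<\gamma\le\frac12$. Let $P$ be reversible for $\pi$, with $\mathrm{Var}_\pi(Pf)\le(1-2\gamma)\mathrm{Var}_\pi f$ for all $f$. If a function $\rho$ satisfies $0\le\rho\le1+\gamma$ and $\pi(\rho)=1$, then for all $f$,*
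$$\pi\big(\rho\,(Pf)^2\big)\le\pi(\rho^2)^{1/\gamma}\,\pi(f^2).$$

**Proof** Write $Pf=m+h$, where $m=\pi(f)$ and $\pi(h)=0$. Using $2m(\rho-1)h\le m^2(\rho-1)^2/\gamma+\gamma h^2$, we have
$$\begin{aligned}
\pi\big(\rho(m+h)^2\big)&=m^2+\pi\big(2m(\rho-1)h\big)+\pi(\rho h^2)\\
&\le m^2(1+\gamma^{-1}\mathrm{Var}_\pi\rho)+(1+2\gamma)\,\pi(h^2).
\end{aligned}$$
The last term is at most $\mathrm{Var}_\pi f$ by hypothesis. So the total is at most $(1+\gamma^{-1}\mathrm{Var}_\pi\rho)\,\pi(f^2)$. By Bernoulli's inequality,
$$1+\gamma^{-1}\mathrm{Var}_\pi\rho\le(1+\mathrm{Var}_\pi\rho)^{1/\gamma}=\pi(\rho^2)^{1/\gamma}.\qquad\square$$

The following theorem involves no geometry. We write $\mathbf E[W;\mathcal A]$ for the mean of $W$ times the indicator of the event $\mathcal A$.

**Theorem 3** *Let $\Omega$ be a finite set, let $0<\gamma\le\frac12$, and let $v$ be a function on $\Omega$ with $(1+\gamma)^{-1}\le v^3\le1$. For integers $t\ge0$ put $Z_t=\sum_xv(x)^t$ and $\pi_t=v^t/Z_t$. For $0\le t<T$, let $P_t$ be reversible for $\pi_t$ and satisfy (7).*

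*Let $X_0$ be uniform on $\Omega$, let $X_{t+1}$ be obtained from $X_t$ by a step of $P_t$, and put $W_t=|\Omega|\,v(X_1)\cdots v(X_t)$. Then*
$$\mathbf E[W_T;X_T=x]=v(x)^T\quad(x\in\Omega),\qquad\quad\mathbf E\,W_T^2\le6Z_T^2 .$$

**Proof** The identity $\mathbf E[W_t;X_t=x]=v(x)^t$ is true for $t=0$. A step of $P_t$ preserves the measure $v^t$, and the new factor in the weight multiplies it by $v$. So the identity holds for all $t\le T$.

For the second moment, define $f_t$ by
$$\mathbf E[W_t^2;X_t=x]=f_t(x)\,v(x)^t .$$
Then $f_0=Z_0$. By reversibility,
$$\mathbf E[W_{t+1}^2;X_{t+1}=y]=v(y)^2\sum_xf_t(x)v(x)^tP_t(x,y)=v(y)^{t+2}(P_tf_t)(y),$$
so that $f_{t+1}=v\cdot P_tf_t$. We follow the quantity $M_t=\sum_xf_t(x)^2v(x)^t$, which starts at $M_0=Z_0^3$.

Put $\alpha_t=\pi_t(v^3)=Z_{t+3}/Z_t$. This lies between $(1+\gamma)^{-1}$ and 1. So the function $\rho=v^3/\alpha_t$ satisfies
$$0\le\rho\le1+\gamma,\qquad\pi_t(\rho)=1,\qquad\pi_t(\rho^2)=\frac{Z_{t+6}}{Z_t\,\alpha_t^2}=\frac{\alpha_{t+3}}{\alpha_t}.$$
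By Lemma 5,
$$M_{t+1}=\alpha_tZ_t\,\pi_t\big(\rho\,(P_tf_t)^2\big)\le\frac{Z_{t+3}}{Z_t}\Big(\frac{\alpha_{t+3}}{\alpha_t}\Big)^{1/\gamma}M_t .$$
Both factors telescope, giving
$$M_T\le Z_0^3\;\frac{Z_TZ_{T+1}Z_{T+2}}{Z_0Z_1Z_2}\Big(\frac{\alpha_T\alpha_{T+1}\alpha_{T+2}}{\alpha_0\alpha_1\alpha_2}\Big)^{1/\gamma}.$$
The $Z_t$ are non-increasing, and $Z_1Z_2\ge Z_0^2\min v^3\ge Z_0^2/(1+\gamma)$. Therefore
$$M_T\le(1+\gamma)^{1+3/\gamma}Z_T^3\le\tfrac32e^3Z_T^3<36Z_T^3 .$$
By Cauchy–Schwarz, $\mathbf E\,W_T^2=\sum_xf_T(x)v(x)^T\le\sqrt{M_TZ_T}\le6Z_T^2$. □

**Remark 2** The first identity is due to Jarzynski [14] and Neal [25]. The ingredients of the second moment bound also have precedents. The split into a constant and a contracted part in Lemma 5 is familiar from Chernoff bounds for Markov chains, in the line of work following Gillman [10]. Eberle and Marinelli [8] and Schweizer [28] derive $L^p$ bounds for weighted evolutions from mixing properties of the chains. For independent samples, second moments are commonly bounded through ratios of partition functions, as in [30, 12].

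Now fix the shift $u$ and take $v=e^{-H/T}$. Since $0\le H\le N$ and $\gamma\le\frac12$,
$$1\ge v^3\ge e^{-3N/T}=e^{-3\gamma/4}\ge(1+\gamma)^{-1}.$$
So Theorem 3 applies to our walk, and $W_T=W$. Since $v=1$ on $K$, the theorem and Lemma 2 give
$$\mathbf E[Y\mid u]=|\Omega\cap K|,\qquad\mathbf E[Y^2\mid u]\le6\Big(\sum_{x\in\Omega}e^{-H(x)}\Big)^2\le24e^2V^2<180\,V^2 .$$
Averaging over $u$ and using (5) proves (2).

### 3.6 Accuracy of computation

Finally we show that a run with the weak oracle and finite arithmetic almost always imitates an exact run.

An exact run tests only points $x/\lambda$, where $x\in\Omega$ and $\lambda=1+j/(2n)$ for an integer $0\le j\le N$. In particular $1\le\lambda\le N$. In the actual run, generate only the first $b$ binary digits of each coordinate of $u$, and call the oracle with tolerance $\eta=2^{-b}$.

The answer can differ from the exact one only if both $K$ and its complement come within $\ell_\infty$ distance $2\eta$ of $x/\lambda$. By (3), this forces $|g(x/\lambda)-1|<\eta$, so $x$ lies in the shell
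$$\lambda(1+\eta)K\setminus\lambda(1-\eta)K .$$
There are $N+1$ such shells, and each has volume
$$\lambda^n\big((1+\eta)^n-(1-\eta)^n\big)V\le(2N^2)^n\eta .$$
By (5), the probability that $\Omega$ meets any of them is at most $(N+1)(2N^2)^n\eta$. This is below $1/(16k)$ for a suitable $b=O(n\log n+\log k)$. The argument does not depend on how the oracle resolves ambiguous queries.

A run makes $O(T)$ other random choices. Each is either uniform on a finite range or a coin toss with bias $e^{-t/T}$. Using polynomially many fair bits, we can make them all agree with the exact choices except with probability at most $1/(16k)$.

So, except with probability at most $\frac18$, all $k$ runs visit the same cells and record the same values of $H$ as the exact runs. From these integers we can evaluate each $Y$, and hence $\bar Y$, to relative error $\epsilon/4$. Whatever the oracle answers, a run has $T$ steps and uses numbers of polynomial length. This completes the proof of Theorem 1. □
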